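# THE COMPLEXITY OF PROBIT-BASED NETWORK LOADING AND STOCHASTIC USER EQUILIBRIUM WITH LINK CAPACITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Logit-based loading of an acyclic network has an exact recursion, whereas probit-based loading is usually simulated. This paper examines how far that difference is unavoidable. It assumes independent link errors, acyclic route sets, and mean times and standard deviations that are polynomially bounded multiples of the smallest standard deviation. First, on a minor-closed class of networks, probit link choice probabilities can be computed deterministically in time polynomial in the input size and the number of correct digits if the class has bounded treewidth. Otherwise the problem is #P-hard, already for planar networks with identically distributed errors. The same dichotomy holds for equilibrium flows with elastic demand, strongly monotone asymmetric travel times and link capacity constraints. Second, on general acyclic networks, the randomized exponential time hypothesis implies that a method polynomial in the input size must pay at least a fixed power of $1/\varepsilon$ for additive error $\varepsilon$. This holds for every standardized continuous error law with finite moments. Third, on general acyclic networks it is NP-hard to approximate the Lagrangian multipliers of the capacity constraints within an additive error below 1, even when they are unique and smaller than 3.

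**Key words:** Stochastic user equilibrium; Probit; Network loading; Link capacity constraints; Computational complexity; Treewidth

## 1. INTRODUCTION

Under the stochastic user equilibrium (SUE) principle of Daganzo and Sheffi (1977), each driver takes the path that he or she perceives to be shortest. Two models of perception are in common use. The logit model can be loaded exactly, without path enumeration, by the recursion of Dial (1971), but it ignores the overlap between paths. The probit model attaches an independent normal error to each link and so accounts for overlap, but no comparable recursion is known for it.

Meng et al. (2014) showed what this costs. They gave a convergent algorithm for the SUE problem with elastic demand, asymmetric link travel times and link capacity constraints. They then identified Monte Carlo simulation of the probit loading as the main obstacle to its use. They also observed that the Lagrangian multipliers, which are the tolls or delays that enforce the capacities, need not be unique.

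Three questions follow. (a) On which networks can simulation be replaced by an efficient method of high precision? (b) Can the slow convergence of simulation be avoided, perhaps by changing the error distribution? (c) When the multipliers are unique, can they be computed efficiently?

### 1.1 Relevant Studies

Simulation (Sheffi, 1985) estimates a link choice probability within $\varepsilon$ from $O(\varepsilon^{-2})$ shortest path calculations. Maher and Hughes (1997) gave a deterministic alternative based on the approximation of Clark (1961), but its error cannot be made arbitrarily small. Cantarella (1997) treated asymmetric SUE with elastic demand, and Bell (1995) treated capacity constraints in the logit case.

Paths with random lengths have also been studied in computer science. For discrete lengths, #P-hardness goes back to Valiant (1979) and Hagstrom (1988). The closest work is by Ando. Ando (2026) proved that the distribution functions of shortest and longest path lengths are #P-hard to compute for identically distributed lengths under a local uniformity condition. That proof starts from uniform lengths and volumes of polytopes. Ando (2019) gave algorithms, by repeated integration, for the longest path distribution on acyclic networks of bounded treewidth. Section 4 follows the same general plan. For interval data, Chanas and Zieliński (2002) proved that it is NP-complete to decide whether an activity can be critical.

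To the author's knowledge, these studies do not cover planar networks with normal errors, lower bounds in terms of $\varepsilon$, or equilibrium multipliers. Normal errors create a particular difficulty. They have no atoms and no endpoints, and no link is free of noise.

Several tools below are borrowed. Section 3.1 uses theorems of Stanley (1986) and Dittmer and Pak (2020), and interpolates over series and parallel copies in the manner of Jaeger et al. (1990). Sections 3.2 and 3.3 adapt the idea of paths with forbidden pairs (Gabow et al., 1976). The equilibrium algorithm uses the accuracy certificates of Nemirovski et al. (2010).

### 1.2 Objective and Contributions

This paper addresses the three questions for independent link errors, acyclic route sets and polynomially bounded times.

For (a), Proposition 9 gives a dichotomy over all minor-closed classes of networks. High-precision probit loading is polynomial when the treewidth is bounded and #P-hard otherwise. The same is true of equilibrium flows under strongly monotone travel times. The main step is Proposition 3, which proves hardness on planar networks.

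For (b), Proposition 4 shows that a running time of the form $\mathrm{poly}(\text{size})\,\varepsilon^{-\alpha}$ on general acyclic networks requires $\alpha\ge\alpha_0>0$, under the randomized exponential time hypothesis. Any $\alpha<1/3$ would improve on the best known algorithms for finding cliques. This applies to every standardized continuous error law with finite moments.

For (c), Proposition 6 shows that on general acyclic networks it is NP-hard even to tell which of two constrained links carries the toll.

Section 2 defines the problems and Section 3 proves the hardness results. Section 4 gives the algorithm and the dichotomy. Section 5 checks two formulas on small cases, and Section 6 concludes.

## 2. PROBLEM DESCRIPTION

### 2.1 Notation and Assumptions

Let $G=(N,A)$ be a directed network with $m$ links, and let $W$ be its set of origin-destination (OD) pairs. The routes of $w\in W$ are all paths joining that pair in a given acyclic subnetwork $G_w$. In every hardness result $G$ itself is acyclic and all its paths are allowed. Planarity and treewidth refer to the underlying undirected graph.

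Given mean link times $\mathbf c$, the perceived time of link $a$ is

$$T_a=c_a+\sigma_a\xi_a. \tag{1}$$

The errors $\xi_a$ are independent. They are standard normal except in Proposition 4. The standard normal density and distribution function are $\varphi$ and $\Phi$.

Let $p_{wa}(\mathbf c)$ be the probability that the shortest perceived route of $w$ uses link $a$. Let $S_w(\mathbf c)$ be the expected length of that route, known as the satisfaction. With a single OD pair $(o,d)$, the index $w$ is dropped.

Replacing $c_{ij}$ by $c_{ij}+\pi_j-\pi_i$ on every link $(i,j)$ changes no choice probability. In an acyclic network, take $\pi_i$ to be the topological rank of $i$ times $1+\max_a|c_a|$. All mean times then become positive. The constructions below may therefore use zero or negative means.

### 2.2 Generalized SUE Conditions

Let the demand functions $D_w$ be continuous, non-negative and non-increasing. The network loading is

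$$y_a(\mathbf c)=\sum_{w\in W}D_w(S_w(\mathbf c))\,p_{wa}(\mathbf c). \tag{2}$$

Each $S_w$ is concave with gradient $(p_{wa})_{a\in A}$. Hence $\mathbf y$ is the gradient of the concave function $\sum_w\int_0^{S_w(\mathbf c)}D_w(x)\,dx$, and $-\mathbf y$ is monotone.

Let $\mathbf t(\mathbf v)$ be the link travel time functions, and let the links $a\in\bar A$ have thresholds $H_a>0$. Put $u_a=0$ outside $\bar A$. The generalized SUE conditions of Meng et al. (2014) are

$$\mathbf v=\mathbf y(\mathbf t(\mathbf v)+\mathbf u),\qquad v_a\le H_a,\quad u_a\ge0,\quad u_a(H_a-v_a)=0\quad(a\in\bar A). \tag{3}$$

For two solutions, complementarity gives $(\mathbf v-\mathbf v')^T(\mathbf u-\mathbf u')\ge0$. Monotonicity of $-\mathbf y$ then gives $(\mathbf v-\mathbf v')^T(\mathbf t(\mathbf v)-\mathbf t(\mathbf v'))\le0$. Thus the flow $\mathbf v^*$ is unique when $\mathbf t$ is strictly monotone.

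### 2.3 Two Computational Problems

In both problems the integers $\Lambda$ and $b$ are written in unary, the other numbers are rational, and $1\le\sigma_a\le\Lambda$.

**LOADING.** Given one OD pair and mean times with $|c_a|\le\Lambda$, compute $S$ and every $p_a$ within $2^{-b}$.

**EQUILIBRIUM.** Compute $\mathbf v^*$ within $2^{-b}$, under the following assumptions.

- Total demand is at most $\bar q$.
- On $[0,\bar q]^A$, the map $\mathbf t$ takes values in $[0,B]^A$ and is strongly monotone with modulus $\mu>0$. It need not be symmetric.
- Each $D_w$ is $B$-Lipschitz. The numbers $\bar q$, $B$ and $\mu$ are given in binary.
- The functions $\mathbf t$ and $D_w$ can be evaluated in time polynomial in the input size and the number of digits.
- Eqn. (3) has a solution whose generalized times $t_a(\mathbf v^*)+u_a^*$ are at most $\Lambda$.

Hardness is meant under polynomial-time Turing reductions.

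## 3. COMPLEXITY ANALYSIS

### 3.1 Planar Networks

A permutation $\rho$ of $\{1,\dots,n\}$ defines a two-dimensional partial order $\mathcal P$, in which $i\prec j$ if $i<j$ and $\rho(i)<\rho(j)$. Let $e(\mathcal P)$ be its number of linear extensions. Two published results are used.

- Computing $e(\mathcal P)$ from $\rho$ is #P-complete (Dittmer and Pak, 2020).
- The chain polytope $\mathcal C=\{\mathbf x\in\mathbb R^n_+:\sum_{i\in I}x_i\le1\text{ for every chain }I\}$ has volume $e(\mathcal P)/n!$ (Stanley, 1986).

For positive integers $k$ and $h$, build a network $G_{k,h}$ with *light* and *heavy* links as follows.

1. Take the grid $\{0,\dots,n\}^2$, with light links directed rightwards and upwards. Put $o=(0,0)$ and $d=(n,n)$.
2. For each $i$, join $(i-1,\rho(i)-1)$ to $(i,\rho(i))$ by a *diagonal* consisting of $h$ bundles in series. Each bundle has $k$ heavy links and one light link in parallel.
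3. Add a light link $a$ from $o$ to $d$ in the outer face.

The network is planar and acyclic. A set of diagonals lies on a common path exactly when it is a chain of $\mathcal P$.

It is convenient to work with gains, which are negated times. Let all $g_e$ and $\zeta_e$ be independent standard normal variables. A heavy link $e$ has gain $g_e$, a light link $e\ne a$ has gain $\sigma\zeta_e$, and link $a$ has gain $x+\sigma\zeta_a$. Define

$$Z(x,\sigma)=\Pr(\text{no path from }o\text{ to }d\text{ has a larger gain than link }a). \tag{4}$$

We first recover $e(\mathcal P)$ from the case $\sigma=0$. Write $\kappa=\sqrt{2/\pi}$.

**PROPOSITION 1.** *For $0\le x\le1$ one has $Z(x,0)=\sum_{j\ge0}z_jx^j$, where $\sum_j|z_j|2^j\le8^{nkh}$. The number $2^{nkh}z_n$ is a polynomial $C(k,h)$ of degree at most $n$ in each variable, and*

$$[k^n]\,C(k,-1)=(-\kappa)^n\,e(\mathcal P)/n!, \tag{5}$$

*where $[k^n]$ denotes the coefficient of $k^n$.*

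**PROOF.** Let $\nu_0$ be the unit mass at zero. For $r\ge1$, let $\nu_r$ have density $s^{r-1}/(r-1)!$ on $s>0$. Then $\nu_r*\nu_{r'}=\nu_{r+r'}$ and $\nu_r([0,s])=s^r/r!$.

When $\sigma=0$, the best gain in a bundle is $\max(0,g_1,\dots,g_k)$. For $s\ge0$ its distribution function is

$$\Phi(s)^k=2^{-k}\sum_{r\ge0}\gamma_r(k)\frac{s^r}{r!}. \tag{6}$$

Since $2\Phi(s)=1+\kappa s+\cdots$, the binomial theorem shows that $\gamma_r$ is a polynomial in $k$ of degree $r$ with leading coefficient $\kappa^r$.

The law of this gain is $2^{-k}\sum_r\gamma_r\nu_r$. The best gain along a diagonal therefore has law $2^{-kh}\sum_rf_r\nu_r$, where, as formal power series,

$$\sum_rf_r(k,h)X^r=\Big(\sum_r\gamma_r(k)X^r\Big)^h. \tag{7}$$

By the binomial theorem again, $f_r$ is a polynomial of degree at most $r$ in each of $k$ and $h$. Moreover

$$[k^r]f_r=[X^r](1-\kappa X)^{-h}. \tag{8}$$

The Taylor series of $2\Phi$, with its coefficients replaced by their absolute values, equals $1+\kappa\int_0^2e^{s^2/2}ds<16$ at $s=2$. Since $(r+r')!\ge r!\,r'!$, it follows that

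$$\sum_r|f_r|\,2^r/r!\le16^{kh}. \tag{9}$$

The same bound shows that the above series of measures converge absolutely on $[0,2]$.

The event in eqn. (4) says that the vector of the $n$ diagonal gains lies in $x\mathcal C$. For $\mathbf r\in\mathbb Z_+^n$, let $\omega(\mathbf r)$ be the measure of $\mathcal C$ under $\nu_{r_1}\otimes\cdots\otimes\nu_{r_n}$. By homogeneity,

$$Z(x,0)=2^{-nkh}\sum_{\mathbf r}\omega(\mathbf r)\,x^{r_1+\cdots+r_n}\prod_if_{r_i}. \tag{10}$$

As $\mathcal C\subseteq[0,1]^n$, we have $\omega(\mathbf r)\le\prod_i1/r_i!$. Eqn. (9) now gives the bound on the $z_j$.

The polynomial $C$ is the sum of $\omega(\mathbf r)\prod_if_{r_i}$ over all $\mathbf r$ with $\sum_ir_i=n$. At $h=-1$, the right side of eqn. (8) equals $1$ for $r=0$, equals $-\kappa$ for $r=1$, and vanishes for $r\ge2$. Only $\mathbf r=(1,\dots,1)$ therefore contributes to $[k^n]C(k,-1)$. Its weight $\omega(\mathbf r)$ is the volume of $\mathcal C$, which proves eqn. (5). □

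The case $\sigma=0$ is not an instance of LOADING, and neither is an exponentially small $\sigma$ of polynomial input size. The next proposition allows extrapolation from polynomially small values.

**PROPOSITION 2.** *Let $G_{k,h}$ have $m$ links, and let $0<x\le1$ and $b\ge1$. Let $M$ be the least integer multiple of $x$ with $M\ge b+m+1$, and put $\sigma_0=x/(2mM)$. On $[0,\sigma_0]$, the function $Z(x,\cdot)$ is within $2^{-b}$ of a polynomial of degree $O(mM^2)$.*

**PROOF.** Discard the event that some $|g_e|$ or $|\zeta_e|$ exceeds $M$. Its probability is at most $me^{-M^2/2}\le2^{-b-1}$.

Fix $\boldsymbol\zeta$ with all $|\zeta_e|\le M$. Let $E(\sigma)$ be the set of $\mathbf g\in[-M,M]^{nkh}$ for which the event in eqn. (4) holds. For $\sigma\le\sigma_0$ it contains $[-M,0]^{nkh}$, so it has full dimension.

Introduce node labels $\ell_i$, with $\ell_o=0$. Then $E(\sigma)$ is the projection of the polytope $\hat E(\sigma)$ defined by

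$$\begin{aligned}
&\ell_i+g_e\le\ell_j,\quad -M\le g_e\le M &&\text{for heavy }e=(i,j),\\
&\ell_i+\sigma\zeta_e\le\ell_j &&\text{for light }e=(i,j)\ne a,\\
&\ell_d\le x+\sigma\zeta_a .
\end{aligned} \tag{11}$$

The labels are bounded because every node lies on a path from $o$ to $d$ that avoids $a$. The matrix of this system is an incidence matrix extended by unit columns and signed unit rows, so it is totally unimodular. Its right side has the form $\mathbf b^0+\sigma\mathbf b^1$, where the entries of $\mathbf b^0$ lie in $x\mathbb Z$ and $\|\mathbf b^1\|_1\le mM$.

Take a vertex of $\hat E(\sigma)$ for some $0<\sigma<\sigma_0$. Keep its basis fixed and let the parameter vary. By Cramer's rule, the slack of each constraint at parameter $\sigma'$ is $\alpha+\sigma'\beta$, where $\alpha\in x\mathbb Z$ and $\sigma_0|\beta|\le x/2$.

The slack is non-negative at $\sigma$. Hence either $\alpha\ge x$, or $\alpha=0$ and $\beta\ge0$. In both cases it is non-negative throughout $[0,\sigma_0]$.

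Every vertex of $\hat E(\sigma)$ thus lies in $(1-\sigma/\sigma_0)\hat E(0)+(\sigma/\sigma_0)\hat E(\sigma_0)$. This convex set is also contained in $\hat E(\sigma)$, by linearity of eqn. (11). The two sets are therefore equal, and projection gives

$$E(\sigma)=(1-\sigma/\sigma_0)E(0)+(\sigma/\sigma_0)E(\sigma_0). \tag{12}$$

For $0<\sigma<\sigma_0$, the polytopes in eqn. (12) have the same normal fan, and their vertices are affine in $\sigma$. Their barycentric subdivisions consist of simplices whose vertices are affine in $\sigma$ and whose determinants never vanish. Consequently, for any polynomial $P$, the integral $\int_{E(\sigma)}P(\mathbf g)\,d\mathbf g$ is a polynomial in $\sigma$ of degree at most $\deg P+m$. By continuity this also holds at the two endpoints.

Choose for $P$ a Taylor polynomial of the density of $\mathbf g$. Degree $O(mM^2)$ makes its error on the cube at most $2^{-b-1}(2M)^{-m}$. Integrating the resulting polynomials in $\sigma$ over $\boldsymbol\zeta$ completes the proof. □

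**PROPOSITION 3.** *LOADING is #P-hard on planar acyclic networks with one OD pair, positive integer mean times and $\sigma_a=1$ on every link. This holds even if only one link choice probability is requested.*

**PROOF.** We use the following fitting procedure twice. Suppose that a function on $[0,s]$ is within $\delta$ of a polynomial $P$ of degree at most $R$. Suppose also that the function is known within $\delta$ at the points $js/(4R^2)$, $j=1,\dots,4R^2$. Linear programming then finds a polynomial $\tilde P$ of degree at most $R$ that is within $2\delta$ of the data.

The difference $\Delta=P-\tilde P$ is at most $4\delta$ in absolute value at these points. Markov's inequality for polynomials states that $\|\Delta'\|\le(2R^2/s)\|\Delta\|$ in the supremum norm on $[0,s]$. Hence $\|\Delta\|\le4\delta+\|\Delta\|/2$, and

$$\|\Delta\|\le8\delta,\qquad|\Delta^{(n)}(0)|\le8\delta\,(2R^2/s)^n. \tag{13}$$

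*Evaluating $Z$ for $\sigma>0$.* Let $x=i/J$ and $\sigma=j/J$, with $i$, $j$ and $J$ polynomially bounded positive integers. Replace each heavy link by a path of $J^2$ links, and each light link by a path of $j^2$ links. Give every new link unit variance and zero mean, except for one link on the path replacing $a$, which has mean $-i$.

Dividing the perceived times by $-J$ reproduces the gains defined above. The choice probability of the exceptional link is therefore $Z(x,\sigma)$. The network remains planar, and its means can be made positive as in Section 2.1.

*Removing the noise.* Let $x\in(0,1]$ have a polynomially bounded denominator. Apply the fitting procedure on $[0,\sigma_0]$, using Proposition 2. All sample points are positive and have polynomially bounded denominators. This gives $Z(x,0)$ within $9\cdot2^{-b}$.

*Counting.* Let $1\le k,h\le n+1$ and $R=b+3nkh$. By Proposition 1, $Z(\cdot,0)$ is within $2^{-b}$ of its Taylor polynomial of degree $R$ on $[0,1]$. A second fit gives $z_n$ within $72\cdot2^{-b}(2R^2)^n$.

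Multiply by $2^{nkh}$, interpolate $C$ on $\{1,\dots,n+1\}^2$, and apply eqn. (5). These operations magnify the error by at most $2^{O(n^3)}$. If $b$ is a sufficiently large constant multiple of $n^3$, the final error is below $1/2$, and rounding gives $e(\mathcal P)$. □

### 3.2 The Cost of Accuracy

Proposition 3 concerns exponentially small errors. This subsection treats errors that are inverse powers of the network size.

Let $\Gamma$ be a simple graph on $\{1,\dots,n\}$, and let $2\le k\le n$. The *selection network* has left hubs $P_0=o,P_1,\dots,P_k$ and right hubs $Q_0,\dots,Q_k=d$. Its links are as follows, where $1\le i,j\le k$ and $1\le x,y\le n$.

- The central link $a$ joins $P_k$ to $Q_0$.
- Left block $i$ has *choice links* $P_{i-1}\to P_{i,x}$ and *connectors* $P_{i,x}\to P_i$.
- Right block $j$ has connectors $Q_{j-1}\to Q_{j,y}$ and choice links $Q_{j,y}\to Q_j$.
- A *conflict link* joins $P_{i,x}$ to $Q_{j,y}$ if $i=j$ and $x\ne y$, or if $i\ne j$ and $xy$ is not an edge of $\Gamma$.

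A path from $o$ to $d$ through $a$ is called a *main path*. It selects one vertex in each of the $2k$ blocks. The graph $\Gamma$ has a $k$-clique exactly when some main path does not contain both ends of any conflict link. Let $r_{ij}=k-i+j-1$ be the number of blocks strictly between left block $i$ and right block $j$.

The randomized exponential time hypothesis is used in the following form (Impagliazzo et al., 2001). For some $\delta>0$, no randomized algorithm decides 3-colorability of graphs with $s$ vertices in time $O(2^{\delta s})$.

**PROPOSITION 4.** *Let all link errors follow a fixed atomless law with mean 0, variance 1 and finite moments of every order. Consider acyclic networks with $\sigma_a=1$ and positive integer mean times written in unary. Suppose that a randomized algorithm estimates $p_a$ within $\varepsilon$, with probability at least $2/3$, in time $O(I^C\varepsilon^{-\alpha})$, where $I$ is the input size, $C\ge1$ and $\alpha\ge0$.*

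*Then, for each fixed $k$, the existence of a $k$-clique can be decided in randomized time $O(n^{2\alpha k+13C})$. Under the randomized exponential time hypothesis, $\alpha\ge\alpha_0$ for an absolute constant $\alpha_0>0$.*

**PROOF.** Fix $k$ and let $n$ be large. Implied constants may depend on $k$ and on the error law.

Define $z>0$ by $\Phi(-z)=1/n$. Choose integers $\tau$ and $h$ within 1 of $-zn^2$ and $n^2/((2k+2)z)$, respectively. Since $z=O(\sqrt{\log n})$, we have $h>2(2k+1)n$.

Replace each choice link by a *choice path* of $n^4$ links. For each pair $(i,j)$, add a *hub link* from $P_i$ to $Q_{j-1}$ with mean $r_{ij}\tau-h$. Give the conflict links between blocks $i$ and $j$ the mean $r_{ij}\tau-2h$. All other means are zero.

Every path from $o$ to $d$ crosses from left to right exactly once. Let $L_0$, $L_c$ and $L_{ij}$ be the shortest perceived lengths of paths that cross by $a$, by a conflict link, and by hub link $(i,j)$, respectively. Let $p_a(U)$ be the choice probability of $a$ when only the hub links in the set $U$ are retained. Ties have probability zero, so inclusion-exclusion gives

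$$\Psi:=\sum_U(-1)^{|U|}p_a(U)=\Pr\big(L_{ij}<L_0<L_c\text{ for all }i,j\big). \tag{14}$$

There are $O(n^2)$ links outside the choice paths. By the moment assumption, all their errors are at most $n$ in absolute value, except with probability $O(n^{-3k})$. Any path contains at most $2k+1$ of these links. Outside the exceptional event, setting their errors to zero thus changes each of $L_0$, $L_c$ and $L_{ij}$ by less than $h/2$. Mark the resulting values by a star.

Define the *gap* of a choice path as its length minus the least length in its block. Let $\Sigma_{ij}$ be the sum of the least lengths of the $r_{ij}$ intermediate blocks, minus $r_{ij}\tau$. Then

$$L^*_{ij}=L_0^*-\Sigma_{ij}-h. \tag{15}$$

The best path through the conflict link $P_{i,x}\to Q_{j,y}$ has starred length

$$L_0^*-\Sigma_{ij}-2h+\operatorname{gap}(P_{i,x})+\operatorname{gap}(Q_{j,y}). \tag{16}$$

*Case 1: $\Gamma$ has no $k$-clique.* The shortest choice paths of some two blocks $i$ and $j$ are then joined by a conflict link. Eqns. (15) and (16) give $L_c^*\le L_{ij}^*-h$. Hence $L_c<L_{ij}$ outside the exceptional event, and $\Psi=O(n^{-3k})$.

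*Case 2: $\Gamma$ has a $k$-clique.* Fix a main path without conflicts. Let $\mathcal E$ be the event that its $2k$ choice paths have lengths in $[\tau,\tau+h]$, while all other choice paths are longer than $\tau+(2k+2)h$.

On $\mathcal E$ we have $0\le\Sigma_{ij}\le(2k-2)h$. Every conflict link also has an end whose gap is at least $(2k+1)h$. Therefore $L_{ij}^*\le L_0^*-h$ and $L_c^*\ge L_0^*+h$. It follows that $\Psi\ge\Pr(\mathcal E)-O(n^{-3k})$.

Let $X$ be the length of a choice path. By the Berry-Esseen theorem, the distribution function of $X/n^2$ is within $O(n^{-2})$ of $\Phi$. The standard bounds $1/n\le\varphi(z)/z\le2/n$ give

$$\Pr(\tau\le X\le\tau+h)\ge\frac{\varphi(z)}{(2k+2)z}-O(n^{-2})\ge\frac1{(2k+3)n},$$

$$\Pr\big(X\le\tau+(2k+2)h\big)\le\frac1n+\frac{e\,\varphi(z)}z+O(n^{-2})\le\frac7n.$$

By independence, $\Pr(\mathcal E)\ge\gamma:=(e^8(2k+3)n)^{-2k}$.

Thus $\Psi=o(\gamma)$ in Case 1 and $\Psi\ge(1-o(1))\gamma$ in Case 2. The cases are distinguished by estimating the $2^{k^2}$ terms of eqn. (14) within $\varepsilon=2^{-k^2}\gamma/4$. Taking medians of a constant number of runs makes all estimates correct with high constant probability.

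The networks have $O(n^5)$ links. After the shift of Section 2.1, their means are $O(n^8)$. Hence $I=O(n^{13})$, which proves the first assertion.

For the second, use the standard reduction from 3-colorability. Split $s$ vertices into $k$ nearly equal groups. Take the proper colorings of the groups as the vertices of $\Gamma$, and join compatible colorings of different groups. Then $n=O(3^{s/k})$, so 3-colorability is decided in time $O(3^{(2\alpha+13C/k)s})$. Since $k$ is arbitrary, $\alpha\ge\delta/(2\log_23)$. □

The method of Nešetřil and Poljak (1985) finds $k$-cliques in time about $n^{\omega k/3}$, where $\omega\ge2$ is the exponent of matrix multiplication. Any $\alpha<1/3$ would beat this for large $k$, even if $\omega=2$. Simulation attains $\alpha=2$.

### 3.3 Relative Errors and Lagrangian Multipliers

Return to standard normal errors and the unmodified selection network. Add a *direct link* $e_0$ from $o$ to $d$, and let $m$ be the resulting number of links. Put $K=4k+2$, so that a main path has $K-1$ links. Of these, $n_{ij}=2r_{ij}+3$ lie between its nodes $P_{i,x}$ and $Q_{j,y}$.

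Let $\lambda$ be a positive even integer. Give $e_0$ the mean $-K\lambda$, and give the conflict links between blocks $i$ and $j$ the mean $-(n_{ij}+\tfrac12)\lambda$. All other means are zero.

**PROPOSITION 5.** *Let each mean time be perturbed by at most 4. Then, with absolute implied constants,*

$$\ln p_a=-\tfrac12K\lambda^2+O(m\lambda)\quad\text{if }\Gamma\text{ has a }k\text{-clique}, \tag{17}$$

$$\ln p_a\le-\tfrac12K\lambda^2-\frac{\lambda^2}{8K}+O(m\lambda)\quad\text{otherwise}. \tag{18}$$

*Hence, for each fixed positive integer $C$, it is NP-hard to approximate a probit link choice probability on an acyclic network within a factor $2^{m^C}$.*

**PROOF.** Absorb the perturbations into the errors $\xi_e$, whose means are then at most 4 in absolute value. If a main path $\Pi$ is shortest, comparison with $e_0$ gives

$$U:=\xi_{e_0}-\sum_{e\in\Pi}\xi_e\ge K\lambda.$$

Markov's inequality applied to $e^{\lambda U}$ bounds the probability of this event by $\exp(-K\lambda^2/2+O(m\lambda))$. There are $n^{2k}\le e^m$ main paths, so the upper bound in eqn. (17) follows.

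Suppose that $\Pi$ contains both ends of a conflict link $e'$. Let $\Pi'$ be the segment between these ends, and let $s=n_{ij}<K$ be its number of links. If $\Pi$ is shortest, then also

$$V:=\xi_{e'}-\sum_{e\in\Pi'}\xi_e\ge(s+\tfrac12)\lambda.$$

Here $\operatorname{Var}U=K$, $\operatorname{Var}V=s+1$ and $\operatorname{Cov}(U,V)=s$. Apply Markov's inequality to $e^{\lambda U+\beta V}$ with $\beta=\lambda/(2(s+1))$. The logarithm of the probability that both inequalities hold is at most

$$-\frac{K\lambda^2}2-\frac{\beta\lambda}2+\frac{\beta^2(s+1)}2+O(m\lambda)=-\frac{K\lambda^2}2-\frac{\lambda^2}{8(s+1)}+O(m\lambda).$$

If there is no clique, every main path has a conflict. Summing over main paths proves eqn. (18).

Now let $\Pi$ have no conflict. Set the errors equal to $-\lambda$ on $\Pi$, to $\lambda$ on $e_0$, and to zero elsewhere. Then $\Pi$ ties with $e_0$ and is the shortest main path. A path through a conflict link uses a choice link outside $\Pi$, so it is longer than $\Pi$ by at least $\lambda/2$.

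Lowering errors on $\Pi$ and raising errors elsewhere keeps $\Pi$ shortest. Allowing each error to move by up to 1 in this way gives a unit cube. Its probability is at least $\varphi(\lambda+5)^K\varphi(5)^{m-K}$, which proves the lower bound in eqn. (17).

For the last assertion, take $\lambda=2m^{C+3}$ and use the NP-hardness of the clique problem. □

The probabilities in Proposition 5 are exponentially small. They nevertheless determine multipliers of ordinary size.

**PROPOSITION 6.** *It is NP-hard to compute the multipliers in eqn. (3) within an additive error below 1. This holds for acyclic networks with standard normal link errors, three OD pairs, two constrained links with thresholds 1, and*

$$t_e(\mathbf v)=c_e+v_e,\qquad D_w(x)=\frac2{1+e^{x-6}}, \tag{19}$$

*where the $c_e$ are polynomially bounded positive integers. In these instances the multipliers exist, are unique, and are smaller than $5/2$.*

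**PROOF.** Use the preceding network with $\lambda=2m^3$ and $m$ large. Shift the means as in Section 2.1, choosing $\pi$ so that $c_a=1$ and every other link of a main path has mean $2\lambda$. All means are then positive integers, because $n_{ij}\ge3$.

Add two nodes $o'$ and $d'$ and three links. The links $a'=(Q_0,d')$ and $(o',d')$ have mean 1. The link $(o',Q_0)$ has mean

$$R=\Big\lceil\lambda\sqrt{3K+3/(8K)}\Big\rceil.$$

The constrained links are $a$ and $a'$. The OD pairs are $(o,d)$, $(o',d')$ and $(P_k,d')$.

The last pair has a single path, consisting of $a$ and $a'$. Its demand is

$$q=D(2+v_a+v_{a'}+u_a+u_{a'}). \tag{20}$$

Write $v_a=q+f$ and $v_{a'}=q+f'$, where $f$ comes from $(o,d)$ and $f'$ from $(o',d')$.

Consider any $\mathbf u\ge0$ and $\mathbf v$ satisfying the first equation in (3). All link flows are at most 4, and raising the time of a link lowers its choice probability. Proposition 5 therefore gives $f<0.1$. The normal tail bound gives $f'<0.1$.

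If either constrained link has flow at least 1, then $q>0.9$. The argument of $D$ in eqn. (20) is then below $6.3$, while $v_a+v_{a'}>1.8$. In that case

$$u_a+u_{a'}<5/2. \tag{21}$$

*Existence.* Map $\mathbf v\in[0,4]^A$ to $\mathbf y(\mathbf t(\mathbf v)+\mathbf u)$. Map each of the two multipliers $u_e\in[0,3]$ to the projection of $u_e+v_e-1$ on $[0,3]$. Brouwer's theorem gives a fixed point. If $u_e=3$ there, then $v_e\ge1$, which contradicts eqn. (21). The fixed point thus solves eqn. (3).

*Location of the toll.* In any solution, $q$, $v_a$ and $v_{a'}$ are at most 1. Eqn. (20) then gives $u_a+u_{a'}\ge2$. Some constraint therefore binds, and eqn. (21) holds. Each unconstrained link is used by only one OD pair, so every generalized time is within 4 of $c_e$.

The satisfactions of the first two OD pairs are at most $O(m\lambda)$. Their demands hence lie between $e^{-O(m\lambda)}$ and 2. The pair $(o',d')$ uses $a'$ with probability $\Phi(-(R+O(1))/\sqrt3)$, so

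$$\ln f'=-\tfrac12K\lambda^2-\frac{\lambda^2}{16K}+O(m\lambda). \tag{22}$$

Note that $m\lambda=o(\lambda^2/K)$, and compare eqn. (22) with eqns. (17) and (18).

If $\Gamma$ has a $k$-clique, then $f>f'$. Thus $v_{a'}<v_a\le1$, which forces $u_{a'}=0$ and $u_a\ge2$. If it has none, then $f<f'$, which forces $u_a=0$ and $u_{a'}\ge2$. An additive error below 1 distinguishes the two cases.

*Uniqueness.* The link flows are unique by Section 2.2. They determine $f'$, which is the flow on $(o',Q_0)$, and hence $q$. Eqn. (20) then determines $u_a+u_{a'}$. The graph $\Gamma$ determines which multiplier is zero. □

In these instances both constrained flows are exponentially close to their thresholds. A small residual in eqn. (3) therefore need not indicate accurate multipliers. This is the distinction between weak and strong approximation of fixed points discussed by Etessami and Yannakakis (2010).

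## 4. SOLUTION ALGORITHM

The algorithm integrates over node labels instead of link errors. Fix an OD pair, and delete all nodes that lie on none of its routes. Let $f_a$ be the density of $T_a$, and put $\bar F_a(s)=\Pr(T_a>s)$.

Let $\ell_i$ be the shortest perceived time from $o$ to $i$, with $\ell_o=0$. Let $\mathbf z\in\{0,1\}^A$ mark the last link of the shortest path to each node other than $o$. Reveal the nodes in topological order. The links entering a node are independent of everything revealed earlier, so the joint density of $(\mathbf z,\boldsymbol\ell)$ is

$$\psi(\mathbf z,\boldsymbol\ell)=\prod_{a=(i,j)}\Big[z_af_a(\ell_j-\ell_i)+(1-z_a)\bar F_a(\ell_j-\ell_i)\Big]. \tag{23}$$

Here $\mathbf z$ marks exactly one link entering each node other than $o$. The shortest route is the unique path from $o$ to $d$ whose indicator $\mathbf x$ satisfies $\mathbf x\le\mathbf z$. Summing over such pairs $(\mathbf x,\mathbf z)$ gives

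$$p_a=\sum_{\mathbf x,\mathbf z}x_a\int\psi\,d\boldsymbol\ell,\qquad S=\sum_{\mathbf x,\mathbf z}\int\ell_d\,\psi\,d\boldsymbol\ell. \tag{24}$$

Each factor in eqn. (23) involves only the two ends of one link. This permits dynamic programming.

**Label integration algorithm**

**Step 0: (Polynomial densities)** Take an integer $M=O(\Lambda(b+m))$ with a sufficiently large constant. On $[-M,M]$, replace each normal density by a Taylor polynomial of the exponential, of even degree $O(M^2)$, evaluated at $-(s-c_a)^2/(2\sigma_a^2)$. Such a polynomial is positive. Set it to zero outside the interval and normalize it, obtaining a density $\tilde f_a$ with rational coefficients and

$$\int(1+|s|)\,|f_a(s)-\tilde f_a(s)|\,ds\le2^{-b}/m. \tag{25}$$

**Step 1: (Decomposition)** Find a rooted tree decomposition whose operations introduce a node, introduce a link, forget a node, or join two equal bags. Each link is introduced once, and the root and leaf bags are empty (Cygan et al., 2015, Chapter 7).

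**Step 2: (Tables)** Give each node of a bag three counters with values in $\{0,1\}$. Among the links introduced so far, they count the entering links with $z=1$, the entering links with $x=1$, and the leaving links with $x=1$. For each assignment of counters, store a function of the labels in the bag. A leaf stores the constant 1.

**Step 3: (Recursion)** Work towards the root, discarding terms in which a counter exceeds 1.

- A new node starts with zero counters.
- For a new link, sum over $(x_a,z_a)\in\{(0,0),(0,1),(1,1)\}$. Update the counters and multiply by the corresponding factor of eqn. (23), formed from $\tilde f_a$.
- At a join, multiply the entries of the two tables and add their counters.
- When a node is forgotten, require the counters $(0,0,1)$ for $o$, $(1,1,0)$ for $d$, and $(1,0,0)$ or $(1,1,1)$ for any other node. Then integrate out its label, unless the node is $o$.

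**Step 4: (Output)** To obtain $p_a$, run the recursion with $x_a=1$ imposed. To obtain $S$, multiply by $\ell_d$ before forgetting $d$.

**PROPOSITION 7.** *On networks of treewidth $\mathrm{tw}\ge1$, the algorithm solves LOADING deterministically in time $(m\Lambda b)^{O(\mathrm{tw})}$ times a polynomial in the input size.*

**PROOF.** Replace the densities one at a time. A choice indicator lies in $[0,1]$, and the shortest length is 1-Lipschitz in each link time. Eqn. (25) therefore bounds the total change in $p_a$ and in $S$ by $2^{-b}$.

In an acyclic network, the counter conditions hold exactly for the pairs $(\mathbf x,\mathbf z)$ in eqn. (24). All links at a node are introduced before that node is forgotten. The recursion thus evaluates eqn. (24) exactly for the densities $\tilde f_a$.

It remains to bound the size of the tables. A decomposition with bags of size $\beta=O(\mathrm{tw})$ can be found in time $2^{O(\mathrm{tw})}\mathrm{poly}(m)$. All labels may be restricted to $[-mM,mM]$.

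Divide the label space of a bag into *cells* by fixing the integer parts of the labels and the order of their fractional parts. There are at most $(2mM)^\beta\beta!$ cells. On a cell, each difference $\ell_j-\ell_i$ has constant integer part. Every link factor is therefore a polynomial in the fractional parts.

Sums and products preserve this form. So does integration, because the limits for a fractional part are 0, 1 or another fractional part. Each link and each integration is used once, so all degrees are $O(mM^2)$. A table hence has $(mM)^{O(\beta)}$ coefficients.

Finally, consider the common denominator of a table and the sum of the absolute values of its coefficients. At a join, each is at most the product of the values for the two children. Every other operation multiplies each by at most $2^{\mathrm{poly}}$. All coefficients consequently have polynomial length. □

**PROPOSITION 8.** *On networks of bounded treewidth, EQUILIBRIUM can be solved in deterministic polynomial time.*

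**PROOF.** Put $H_a=\infty$ outside $\bar A$. On the box $\Omega=\prod_a[0,\min(H_a,\bar q)]\times[0,\Lambda]^A$, define

$$\mathbf F(\mathbf s)=\big(\mathbf t(\mathbf v)-\mathbf c,\ \mathbf v-\mathbf y(\mathbf c)\big),\qquad\mathbf s=(\mathbf v,\mathbf c).$$

Let $\mathbf s^*=(\mathbf v^*,\mathbf t(\mathbf v^*)+\mathbf u^*)\in\Omega$. Then $\mathbf F(\mathbf s^*)=(-\mathbf u^*,\mathbf 0)$, so $\mathbf F(\mathbf s^*)^T(\mathbf s-\mathbf s^*)\ge0$ on $\Omega$. Strong monotonicity of $\mathbf t$ and monotonicity of $-\mathbf y$ give

$$\mathbf F(\mathbf s)^T(\mathbf s-\mathbf s^*)\ge\mu\|\mathbf v-\mathbf v^*\|^2. \tag{26}$$

Let $R$ bound the diameter of $\Omega$, let $V$ bound $\|\mathbf F\|+1$ on $\Omega$, and let $0<\theta<1$. Run the ellipsoid method in rational arithmetic (Grötschel et al., 1988). Cut off a center outside $\Omega$ by a facet of $\Omega$. At a center $\mathbf s_i\in\Omega$, use Proposition 7 to compute $\mathbf F_i$ within $\theta$ of $\mathbf F(\mathbf s_i)$, and retain the half-space $\mathbf F_i^T(\mathbf s-\mathbf s_i)\le0$. Stop if $\mathbf F_i=\mathbf 0$, or when the volume falls below $\theta^{2m}\operatorname{vol}\Omega$.

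In the latter case, for each $\mathbf s\in\Omega$, some point of $\mathbf s+\theta(\Omega-\mathbf s)$ has been removed by one of the vectors $\mathbf F_i$. In either case, therefore,

$$\min_i\mathbf F_i^T(\mathbf s_i-\mathbf s)\le\theta VR\qquad\text{for all }\mathbf s\in\Omega.$$

By linear programming duality, we can compute weights $\eta_i\ge0$ with sum 1 such that $\sum_i\eta_i\mathbf F_i^T(\mathbf s_i-\mathbf s)\le\theta VR$ on $\Omega$. Taking $\mathbf s=\mathbf s^*$ and using eqn. (26) and convexity gives

$$\mu\Big\|\sum_i\eta_i\mathbf v_i-\mathbf v^*\Big\|^2\le\theta(V+1)R.$$

Choose $\theta$ so that the right side is at most $\mu4^{-b}$. Then $\log(1/\theta)$ and the number of iterations are polynomial in the input size. □

The two halves can now be combined.

**PROPOSITION 9.** *Let $\mathcal G$ be a class of graphs closed under taking minors. Consider LOADING and EQUILIBRIUM, as defined in Section 2.3, on networks whose underlying graphs belong to $\mathcal G$. If $\mathcal G$ has bounded treewidth, both problems can be solved in deterministic polynomial time. Otherwise both are #P-hard.*

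**PROOF.** The first assertion follows from Propositions 7 and 8.

Graphs that exclude a fixed planar graph as a minor have bounded treewidth (Robertson and Seymour, 1986). If $\mathcal G$ has unbounded treewidth, it therefore contains every planar graph, and Proposition 3 applies to LOADING.

For EQUILIBRIUM, take an instance from Proposition 3. Impose no thresholds, use the demand function in eqn. (19), and put $t_e(\mathbf v)=c_e+2^{-b'}v_e$. The equilibrium demand $q$ is the total flow leaving $o$. It is at least $e^{-O(m\Lambda)}$, because the satisfaction is at most the mean length of any route.

We have $v_a^*/q=p_a(\mathbf t(\mathbf v^*))$. Shifting a unit-variance normal law by $\delta$ changes it by at most $|\delta|$ in total variation. This ratio is therefore within $2m2^{-b'}$ of $p_a(\mathbf c)$. A polynomially large $b'$ and polynomially many digits of $\mathbf v^*$ give $p_a(\mathbf c)$ within $2^{-b}$. □

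## 5. ILLUSTRATIVE EXAMPLES

Eqn. (5) can be checked by hand for $n=2$. Eqns. (6) and (7) give

$$f_1=\kappa kh,\qquad f_2=\kappa^2\Big[hk(k-1)+\tfrac12h(h-1)k^2\Big].$$

At $h=-1$, we have $f_1^2=\kappa^2k^2$ and $f_2=\kappa^2k$. For two incomparable elements, $C=f_1^2+f_2$. For a chain of two elements, $C=\tfrac12f_1^2+f_2$. The coefficients of $k^2$ are $\kappa^2$ and $\kappa^2/2$, so eqn. (5) returns the correct counts, 2 and 1.

For two parallel links with unit variances, eqn. (24) has a single label and becomes

$$p_1=\int\varphi(\ell-c_1)\big[1-\Phi(\ell-c_2)\big]\,d\ell=\Phi\Big(\frac{c_2-c_1}{\sqrt2}\Big).$$

This is the binary probit formula.

## 6. CONCLUSIONS

With independent link errors, acyclic route sets and polynomially bounded times, bounded treewidth separates the minor-closed classes on which high-precision probit assignment is polynomial from those on which it is #P-hard. Unless all #P problems can be solved in polynomial time, Dial's recursion has no efficient high-precision probit counterpart, even on planar networks.

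On general acyclic networks, the randomized exponential time hypothesis implies that a method polynomial in the input size must pay a power of $1/\varepsilon$. Replacing the normal law by another continuous law with finite moments does not help. The capacity multipliers of Meng et al. (2014) are NP-hard to approximate even when they are unique.

These are worst-case results, and they do not prevent simulation from giving flows of moderate accuracy. The algorithm of Section 4 has not been tested numerically. Three questions remain open: the best exponent of $1/\varepsilon$, whether a power of $1/\varepsilon$ is needed on planar networks, and whether Proposition 7 extends to the set of all simple paths in a network with directed cycles.

## REFERENCES

Ando, E., 2019. The distribution function of the longest path length in constant treewidth DAGs with random edge length. arXiv:1910.09791.

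Ando, E., 2026. The complexity of computing path length distributions with edges i.i.d. random via local uniformity. arXiv:2607.10195.

Bell, M.G.H., 1995. Stochastic user equilibrium assignment in networks with queues. *Transportation Research Part B*, 29, 125-137.

Cantarella, G.E., 1997. A general fixed-point approach to multimode multi-user equilibrium assignment with elastic demand. *Transportation Science*, 31, 107-128.

Chanas, S. and Zieliński, P., 2002. The computational complexity of the criticality problems in a network with interval activity times. *European Journal of Operational Research*, 136, 541-550.

Clark, C.E., 1961. The greatest of a finite set of random variables. *Operations Research*, 9, 145-162.

Cygan, M., Fomin, F.V., Kowalik, Ł., Lokshtanov, D., Marx, D., Pilipczuk, M., Pilipczuk, M. and Saurabh, S., 2015. *Parameterized Algorithms*. Springer.

Daganzo, C.F. and Sheffi, Y., 1977. On stochastic models of traffic assignment. *Transportation Science*, 11, 253-274.

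Dial, R.B., 1971. A probabilistic multipath traffic assignment model which obviates path enumeration. *Transportation Research*, 5, 83-111.

Dittmer, S. and Pak, I., 2020. Counting linear extensions of restricted posets. *Electronic Journal of Combinatorics*, 27(4), P4.48.

Etessami, K. and Yannakakis, M., 2010. On the complexity of Nash equilibria and other fixed points. *SIAM Journal on Computing*, 39, 2531-2597.

Gabow, H.N., Maheshwari, S.N. and Osterweil, L.J., 1976. On two problems in the generation of program test paths. *IEEE Transactions on Software Engineering*, SE-2, 227-231.

Grötschel, M., Lovász, L. and Schrijver, A., 1988. *Geometric Algorithms and Combinatorial Optimization*. Springer.

Hagstrom, J.N., 1988. Computational complexity of PERT problems. *Networks*, 18, 139-147.

Impagliazzo, R., Paturi, R. and Zane, F., 2001. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63, 512-530.

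Jaeger, F., Vertigan, D.L. and Welsh, D.J.A., 1990. On the computational complexity of the Jones and Tutte polynomials. *Mathematical Proceedings of the Cambridge Philosophical Society*, 108, 35-53.

Maher, M.J. and Hughes, P.C., 1997. A probit-based stochastic user equilibrium assignment model. *Transportation Research Part B*, 31, 341-355.

Meng, Q., Liu, Z. and Wang, S., 2014. Asymmetric stochastic user equilibrium problem with elastic demand and link capacity constraints. *Transportmetrica A: Transport Science*, 10(4), 304-326.

Nemirovski, A., Onn, S. and Rothblum, U.G., 2010. Accuracy certificates for computational problems with convex structure. *Mathematics of Operations Research*, 35, 52-78.

Nešetřil, J. and Poljak, S., 1985. On the complexity of the subgraph problem. *Commentationes Mathematicae Universitatis Carolinae*, 26, 415-419.

Robertson, N. and Seymour, P.D., 1986. Graph minors. V. Excluding a planar graph. *Journal of Combinatorial Theory, Series B*, 41, 92-114.

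Sheffi, Y., 1985. *Urban Transportation Networks*. Prentice-Hall.

Stanley, R.P., 1986. Two poset polytopes. *Discrete and Computational Geometry*, 1, 9-23.

Valiant, L.G., 1979. The complexity of enumeration and reliability problems. *SIAM Journal on Computing*, 8, 410-421.
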